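# A Short Proof of Almost Sure Convergence for Kullback-Leibler Divergence Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pérez-Cruz stated that two estimators of the KL divergence, one built from the empirical cdf and one from k-nearest-neighbour distances, converge almost surely whenever the divergence is finite. We show that both statements are false in this generality, and we prove corrected versions by one short argument. For the nearest-neighbour estimator we add a single integrability condition on the first distribution. This condition is also necessary, except possibly for extremely heavy tails. For the cdf estimator we isolate a further error term, caused by long gaps in the data, and give conditions under which it vanishes. The proof rests on the strong law of large numbers, the bounded-differences inequality and the maximal inequality, and it needs no smoothness.**

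## I. Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$ with densities $p$ and $q$. Their Kullback-Leibler (KL) divergence is

$$D(P\|Q)=\int p(x)\log\frac{p(x)}{q(x)}\,dx. \tag{1}$$

In applications such as two-sample testing, it has to be estimated from $n$ samples of $P$ and $m$ samples of $Q$. Pérez-Cruz [10] proposed an estimator $\widehat D$ for $d=1$ based on empirical cdfs. He also studied the k-nearest-neighbour estimator $\widehat D_k$ of [14], [7], which descends from the entropy estimator of [6]. His Theorems 1 and 2 assert that $\widehat D-1$ and $\widehat D_k$ converge almost surely to $D(P\|Q)$ whenever it is finite.

**These theorems cannot be proved at their stated strength, because they are false.** Both estimators can fail to converge even in probability when $P=Q$ is supported in $[0,1]$ and $m=n$. We therefore prove corrected statements. Let $W$ be the probability measure with density

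$$w(x)=\frac{c_0}{(1+\|x\|)^d\,\ell(x)^2},\qquad \ell(x)=\log(e+\|x\|). \tag{2}$$

For $\widehat D_k$, the only hypothesis we add is

$$D(P\|W)<\infty. \tag{3}$$

It holds, for instance, if $\log p$ and $\log(1+\|x\|)$ are $P$-integrable. It restricts neither $Q$ nor the relative sizes of the samples. Among all $P$ with $\int\log\log(e+\|x\|)\,dP<\infty$, the conclusion of [10, Theorem 2] holds for every sequence $m(n)\to\infty$ *if and only if* (3) holds. The estimator $\widehat D$ is less robust and needs further conditions.

Póczos, Xiong and Schneider [11] pointed out that Pérez-Cruz's argument misapplies the strong law and infers almost sure convergence from convergence in probability. We know of no later proof of almost sure convergence for either estimator, although such results exist for other estimators [13], [5]. Bulinski and Dimitrov [2] prove mean-square consistency of $\widehat D_k$ by a long uniform-integrability analysis, under six integral conditions which together imply (3). The closest work is by Devroye and Györfi [3]. They prove almost sure convergence of the entropy estimator for $k=1$ and bounded support, using a higher-moment Efron-Stein inequality and Breiman's generalized ergodic theorem.

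From [1], [3] we take the idea of separating the probability of a nearest-neighbour ball from the average density on it, and of controlling the latter by maximal functions. The cone argument in Section IV is Stone's [12]. It is combined with bounded differences in [4, Ch. 11] and applied to divergence estimation in [15].

Three observations simplify the proof. Clipping the logarithm lets bounded differences replace the Efron-Stein computation. Neighbourhoods shrink as data arrive, so the ordinary strong law replaces the ergodic theorem. Finally, finite divergence by itself makes the logarithms of the maximal functions integrable, so no conditions on them are needed.

Section II contains the argument common to both estimators. We apply it to $\widehat D$ in Section III and to $\widehat D_k$ in Section IV. Section V gives the counterexamples and the converse, and Section VI concludes.

## II. Divergence estimation from cells

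Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences from $P$ and $Q$. We observe $\mathcal X_n=\{X_1,\dots,X_n\}$ and $\mathcal Y_m=\{Y_1,\dots,Y_m\}$, where $m=m(n)\to\infty$ is any deterministic sequence. We write $|B|$ for Lebesgue measure and $\psi=\Gamma'/\Gamma$.

Let $\mathcal B(x)$ be the family of closed balls of positive radius centred at $x$. When $d=1$, we let it contain all nondegenerate compact intervals containing $x$. Let $\mathcal B_t(x)$ consist of the members of diameter at most $t(1+\|x\|)$.

Besides the strong law and Lebesgue's differentiation theorem, we use two textbook results.

- *Bounded differences* [9]. Let $F$ be a function of $N$ independent variables that changes by at most $c$ when one of them is changed. Then $\mathbb P(|F-\mathbb EF|>u)\le 2\exp(-2u^2/(Nc^2))$.
- *Maximal inequality* [8, Theorem 2.19]. For absolutely continuous probability measures $\mu$ and $\nu$, the function $M(x)=\sup_{B\in\mathcal B(x)}\nu(B)/\mu(B)$ satisfies $\mu\{M>u\}\le c_d/u$. For uncentred intervals this holds with $c_1=2$, because a finite cover by intervals has a subcover in which no point is covered more than twice.

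Both estimators compare the sizes of two neighbourhoods of each $X_i$. A *cell rule of order $k$* assigns a set $C(x,S)\ni x$ to each point $x$ and each sample $S$ of at least $k$ points, counted with multiplicity. We require two properties, for some constant $\gamma$ and every absolutely continuous probability measure $\mu$.

**(C1)** Let $S_N$ be the first $N$ terms of an i.i.d. sequence from $\mu$. For every $x$, the mass $\mu(C(x,S_N))$ is distributed as the $k$-th smallest of $N$ independent uniform variables on $[0,1]$. For $\mu$-almost every $x$, $\operatorname{diam}C(x,S_N)\to0$ almost surely.

**(C2)** Adding a point to $S$ can only shrink $C(x,S)$. It changes $C(x,S\setminus x)$ for at most $\gamma$ points $x$ of $S$. For each $\varepsilon>0$, it changes $\min\{\mu(C(x,S)),\varepsilon\}$ only for $x$ in a set of $\mu$-measure at most $\gamma\varepsilon$.

Put $C_i=C(X_i,\mathcal X_n\setminus X_i)$ and $C_i'=C'(X_i,\mathcal Y_m)$, for rules $C$ and $C'$ of orders $k$ and $k'$. For any positive numbers $a_i$ and $a_i'$, which will be the sizes of these cells,

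$$
\begin{aligned}
\frac1n\sum_{i=1}^n\log\frac{m\,a_i'}{(n-1)a_i}
={}&\frac1n\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)}
+\frac1n\sum_{i=1}^n\log\frac{mQ(C_i')}{(n-1)P(C_i)}\\
&+\frac1n\sum_{i=1}^n\log\frac{P(C_i)}{p(X_i)a_i}
-\frac1n\sum_{i=1}^n\log\frac{Q(C_i')}{q(X_i)a_i'}.
\end{aligned}\tag{4}
$$

The first term on the right tends to $D(P\|Q)$ by the strong law. Lemma 1 gives the limit of the second, and Corollary 1 removes the last two.

**Lemma 1.** *If $D(P\|Q)<\infty$, then*

$$\frac1n\sum_{i=1}^n\log\big((n-1)P(C_i)\big)\xrightarrow{a.s.}\psi(k),\qquad \frac1n\sum_{i=1}^n\log\big(mQ(C_i')\big)\xrightarrow{a.s.}\psi(k').$$

*Proof:* Let $V_N$ be $N$ times the $k$-th smallest of $N$ uniform variables. Its density on $(0,N)$ is $\binom{N-1}{k-1}(v/N)^{k-1}(1-v/N)^{N-k}$. This tends to $v^{k-1}e^{-v}/(k-1)!$ and is at most $v^{k-1}e^{-v/2}$ for $N\ge2k$. Let $\varphi_N(v)$ be $\log v$ clipped to the interval $[-2\log N,\frac18\log N]$. The limit and the bound on the density give

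$$\mathbb E\log V_N\to\psi(k),\qquad \mathbb E\log^4V_N=O(1),\qquad \mathbb E|\log V_N-\varphi_N(V_N)|=O(N^{-2}). \tag{5}$$

In the first average, replace $\log$ by $\varphi_{n-1}$. By (C1) and (5), the expected absolute errors are summable, so the error tends to zero almost surely. Moving one sample amounts to a deletion and an insertion, so by (C2) it changes at most $2\gamma+1$ terms. It therefore changes the clipped average by $O(n^{-1}\log n)$. Bounded differences and the Borel-Cantelli lemma give the first limit.

For the second average, we use (5) with $k'$ in place of $k$. Put

$$v_m(x)=mQ(C'(x,\mathcal Y_m)),\qquad L_m=\int\log v_m\,dP.$$

Given the $Y_j$, the terms $\log v_m(X_i)$ are i.i.d. with mean $L_m$. The difference between their average and $L_m$ thus has fourth moment at most $48n^{-2}\,\mathbb E\log^4V_m$, which is summable in $n$. It remains to prove that $L_m\to\psi(k')$ almost surely as $m\to\infty$.

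Let $A_m=\{p\le m^{1/8}q\}$ and $F_m=\int_{A_m}\varphi_m(v_m)\,dP$. Outside $A_m$ we have $|\varphi_m|\le2\log m\le16\log(p/q)$, so

$$|L_m-F_m|\le\int|\log v_m-\varphi_m(v_m)|\,dP+16\int_{A_m^c}\log\frac pq\,dP.$$

By (5) and $D(P\|Q)<\infty$, the right side tends to zero almost surely and in mean. In particular $\mathbb EF_m\to\psi(k')$.

By (C2) with $\varepsilon=m^{-7/8}$, moving one $Y_j$ changes $\varphi_m(v_m)$ only on a set of $Q$-measure at most $2\gamma m^{-7/8}$. The part of this set inside $A_m$ has $P$-measure at most $2\gamma m^{-3/4}$, so $F_m$ changes by $O(m^{-3/4}\log m)$. Bounded differences and Borel-Cantelli give $F_m-\mathbb EF_m\to0$ almost surely. ∎

The next lemma says that large cells can be ignored.

**Lemma 2.** *If $P\ll Q$, $g\in L^1(P)$ and $\delta>0$, then*

$$\frac1n\sum_{i=1}^n|g(X_i)|\,\mathbf 1\{\operatorname{diam}C_i'>\delta\}\xrightarrow{a.s.}0,$$

*and the same holds with $C_i$ in place of $C_i'$.*

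*Proof:* Fix $N\ge k'$. Once $m\ge N$, we have $C_i'\subset C'(X_i,\mathcal Y_N)$. By the strong law, applied conditionally on $\mathcal Y_N$, the upper limit of the average is at most

$$\int|g(x)|\,\mathbf 1\{\operatorname{diam}C'(x,\mathcal Y_N)>\delta\}\,dP(x).$$

This tends to zero almost surely as $N\to\infty$, by (C1), Fubini's theorem and dominated convergence. For $C_i$, discard the first $N$ terms and use $C_i\subset C(X_i,\mathcal X_N)$ for $i>N$. ∎

Condition (3) enters only through the following lemma.

**Lemma 3.** *If $D(P\|Q)$ and $D(P\|W)$ are finite, then*

$$G_t(x)=\sup_{B\in\mathcal B_t(x)}\left|\log\frac{Q(B)}{q(x)|B|}\right|$$

*is $P$-integrable for every $t>0$, and $\int G_t\,dP\to0$ as $t\to0$.*

*Proof:* Suppose that $D(P\|\mu)<\infty$ and $\mu\{M>u\}=O(1/u)$. Apply Young's inequality $ab\le a\log a-a+e^b$ with $a=dP/d\mu$ and $b=\frac12\log^+M$. This gives

$$\frac12\int\log^+M\,dP\le D(P\|\mu)+\int\sqrt M\,d\mu<\infty. \tag{6}$$

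Let $M_1(x)$ and $M_2(x)$ be the suprema over $\mathcal B(x)$ of $W(B)/Q(B)$ and $Q(B)/W(B)$, respectively. By the maximal inequality, (6) applies to $M_1$ with $\mu=Q$ and to $M_2$ with $\mu=W$. It also applies to $\ell$, since $W\{\ell>u\}=O(1/u)$ by (2).

There is a constant $K_t$ such that every $B\in\mathcal B_t(x)$ satisfies

$$K_t^{-1}\le\frac{W(B)}{w(x)|B|}\le K_t\,\ell(x)^2.$$

The lower bound holds because $1+\|y\|\le(1+t)(1+\|x\|)$ for $y\in B$. For the upper bound, either $\operatorname{diam}B\le(1+\|x\|)/2$, so that $1+\|y\|\ge(1+\|x\|)/2$ on $B$, or $|B|$ is at least a constant times $(1+\|x\|)^d$ while $W(B)\le1$. Consequently

$$\frac1{K_tM_1(x)}\le\frac{Q(B)}{w(x)|B|}\le K_t\,\ell(x)^2M_2(x). \tag{7}$$

By Lebesgue's theorem, $q(x)/w(x)$ lies between the same bounds almost everywhere. Hence $G_t\le\log(K_t^2\ell^2M_1M_2)$, which is $P$-integrable. The same theorem gives $G_t\downarrow0$ $P$-almost everywhere as $t\downarrow0$, and dominated convergence completes the proof. ∎

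**Corollary 1.** *Under the hypotheses of Lemma 3, almost surely, for every positive integer $t$,*

$$\frac1n\sum_{i:\ C_i'\in\mathcal B_t(X_i)}\left|\log\frac{Q(C_i')}{q(X_i)|C_i'|}\right|\to0.$$

*The same holds with $P,p,C_i$ in place of $Q,q,C_i'$.*

*Proof:* Each term is at most $G_\delta(X_i)+G_t(X_i)\mathbf 1\{\operatorname{diam}C_i'>\delta\}$. By the strong law and Lemma 2, the upper limit is at most $\int G_\delta\,dP$. Now let $\delta\to0$. For the second statement, use Lemma 3 with $Q=P$. ∎

## III. The cdf estimator for 1D data

The estimator of [10] interpolates each empirical cdf linearly between the midpoints of its jumps, reaching 0 and 1 at two outer knots. It then averages the log-ratio of the left slopes at the $X_i$. The outer knots are left free in [10], but those for $Q$ must enclose the $X_i$ for the estimate to be finite. We place them one unit beyond the extremes of $\mathcal X_n$ for $P$, and one unit beyond the extremes of $\mathcal X_n\cup\mathcal Y_m$ for $Q$. Then

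$$\widehat D=\frac1n\sum_{i=1}^n\log\frac{m\Delta_i'}{n\Delta_i}. \tag{8}$$

Here $\Delta_i$ is the length of the interpolation interval for $P$ that ends at $X_i$, and $\Delta_i'$ is the length of the interpolation interval for $Q$ that contains $X_i$. The length of an outer interval is doubled, since it carries half a jump. The contribution of long intervals is

$$R_n=\frac1n\sum_{i=1}^n\big(\log^+\Delta_i'-\log^+\Delta_i\big).$$

**Theorem 1.** *Suppose that $D(P\|Q)<\infty$ and that $\log p$ and $\log(1+|x|)$ are $P$-integrable. Then*

$$\widehat D-1-R_n\xrightarrow{a.s.}D(P\|Q). \tag{9}$$

*If also $\mathbb E|X_1|^\alpha+\mathbb E|Y_1|^\alpha<\infty$ and $m\ge n^\alpha$ for some $\alpha>0$ and all large $n$, then $\widehat D-1\to D(P\|Q)$ almost surely.*

*Proof:* Close the line into a circle by adding a point at infinity. Let $C(x,S)$ be the closed arc running left from $x$ to the first point of $S$. Let $C'(x,S)$ be its union with the corresponding arc running right.

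These are cell rules of orders 1 and 2. The cdf of $\mu$ maps an i.i.d. sample to a uniform one. Cutting the circle at $x$ then shows that the two masses are one uniform spacing and the sum of two. Since uniform spacings are exchangeable, this gives the laws in (C1). The diameters tend to zero because, for $\mu$-almost every $x$, all one-sided neighbourhoods of $x$ have positive mass.

For (C2), a new point $y$ changes the cells of at most two points of $S$. It changes a mass truncated at $\varepsilon$ only if an arc of mass less than $\varepsilon$ joins $x$ to $y$. Thus $\gamma=2$ works.

Let $J_n=\{i:\Delta_i'\ge1\}$. For $i\notin J_n$, the cell $C_i'$ belongs to $\mathcal B_1(X_i)$ and has length $\Delta_i'$. For $i\in J_n$, it contains a unit interval $B\ni X_i$, so

$$|\log Q(C_i')|\le|\log Q(B)|\le G_1(X_i)+|\log q(X_i)|.$$

Our hypotheses imply (3) and $\log q\in L^1(P)$. Lemmas 2 and 3 therefore give

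$$\frac1n\sum_{i\in J_n}\big(|\log Q(C_i')|+|\log q(X_i)|\big)\xrightarrow{a.s.}0. \tag{10}$$

The same holds for $P,p,C_i,\Delta_i$. Now take $a_i=\min(\Delta_i,1)$ and $a_i'=\min(\Delta_i',1)$ in (4). The left side is $\widehat D-R_n+\log\frac n{n-1}$. The last two terms tend to zero by Corollary 1 and (10). The second term tends to $\psi(2)-\psi(1)=1$ by Lemma 1. This proves (9).

Under the additional hypotheses, Borel-Cantelli gives $\max_{i\le n}|X_i|\le n^{1/\alpha}$ and $\max_{j\le m}|Y_j|\le m^{1/\alpha}$ eventually. Hence $\Delta_i\le n^b$ and $\Delta_i'\le m^b$ for all $i$, with a constant $b$. The probability that one of the $m$ arcs cut out by $\mathcal Y_m$ has $Q$-mass above $m^{-1/2}$ is at most $m(1-m^{-1/2})^{m-1}$, which is summable in $m$. So eventually

$$\log^+\Delta_i'\le2b\,|\log Q(C_i')|\,\mathbf 1\{i\in J_n\}\quad\text{for all }i\le n,$$

and likewise for $\Delta_i$. By (10), $R_n\to0$ almost surely. ∎

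Under the first set of hypotheses, the claim of [10] thus holds exactly when $R_n\to0$ almost surely. Also, $\widehat D-R_n$ is just (8) with all lengths capped at 1. This capped estimator needs neither of the additional hypotheses.

## IV. The nearest-neighbour estimator for vectorial data

Fix $k\ge1$. Let $r_i$ and $s_i$ be the distances from $X_i$ to its $k$-th nearest neighbour in $\mathcal X_n\setminus X_i$ and in $\mathcal Y_m$, respectively. The estimator is

$$\widehat D_k=\frac dn\sum_{i=1}^n\log\frac{s_i}{r_i}+\log\frac m{n-1}. \tag{11}$$

Equation (14) of [10] prints the ratio of distances upside down. Our (11) is what its density estimates (15) and (16) give.

**Theorem 2.** *If $D(P\|Q)<\infty$ and $D(P\|W)<\infty$, then for every $k$ and every sequence $m(n)\to\infty$,*

$$\widehat D_k\xrightarrow{a.s.}D(P\|Q).$$

*Proof:* Let $C(x,S)=C'(x,S)$ be the smallest closed ball centred at $x$ that contains at least $k$ points of $S$. Write $B(x,r)$ for the closed ball of radius $r$. If $Z\sim\mu$, then $\mu(B(x,\|Z-x\|))$ is uniform on $[0,1]$. Also, every ball around a point of the support of $\mu$ eventually contains $k$ samples. This gives (C1).

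For (C2), fix $y$ and cover $\mathbb R^d$ by $\gamma_d$ cones with apex $y$ and angular diameter at most $\pi/3$. Every finite measure $\nu$ satisfies

$$\nu\{x:\nu(B(x,\|x-y\|))\le a\}\le\gamma_d\,a. \tag{12}$$

Indeed, if such an $x$ lies in the cone $K$, then $K\cap B(y,\|x-y\|)$ is contained in $B(x,\|x-y\|)$ and so has mass at most $a$. These sets are nested and cover all such $x$ in $K$, so each cone contributes at most $a$.

If adding $y$ changes $C(x,S\setminus x)$, then $B(x,\|x-y\|)$ contains at most $k$ points of $S$. If it changes $\min\{\mu(C(x,S)),\varepsilon\}$, then $\mu(B(x,\|x-y\|))\le\varepsilon$. Applying (12) to the counting measure of $S$ and to $\mu$ gives (C2) with $\gamma=k\gamma_d$.

Take $a_i=|C_i|$ and $a_i'=|C_i'|$ in (4), so that its left side is $\widehat D_k$. The second term tends to zero by Lemma 1. Since

$$r_i,\ s_i\le\|X_i\|+\max_{j\le k+1}\big(\|X_j\|+\|Y_j\|\big), \tag{13}$$

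all the cells belong to $\mathcal B_t(X_i)$ for one random integer $t$. The last two terms therefore tend to zero by Corollary 1. ∎

The half of this argument that concerns $C_i$ also shows that

$$\frac1n\sum_{i=1}^n\log\big((n-1)|C_i|\big)-\psi(k)\xrightarrow{a.s.}-\int p\log p\,dx$$

whenever $\log p$ and $\log(1+\|x\|)$ are $P$-integrable. This extends [3, Theorem 1] to unbounded supports and to every $k$.

## V. Counterexamples

### A. Finite divergence is not enough

We use widely separated scales, in the spirit of the entropy counterexample in [3]. For $j\ge1$, let $P=Q$ spread mass $2^{-j}$ uniformly on

$$I_j=[2^{-j},\,2^{-j}+\lambda_j],\qquad\lambda_j=\exp(-2^{j^2}).$$

Take $m=n$, consider the sample sizes $n=2^j$, and put $\eta=\lambda_{j-1}n^{-3}$.

Let $E_j$ be the event that $I_j$ contains more than $k$ points of $\mathcal X_n$ and that $\mathcal Y_n\subset I_1\cup\dots\cup I_{j-1}$. Its probability tends to $e^{-2}\,\mathbb P(\mathrm{Poisson}(1)>k)>0$. The density is at most $1/\lambda_{j-1}$ on the first $j-1$ intervals. So the probability that some point of $\mathcal Y_n$ lies in them within $\eta$ of a point of $\mathcal X_n$ is at most $2n^2\eta/\lambda_{j-1}=2/n$.

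On the rest of $E_j$, we have $s_i,\Delta_i'\ge\eta$ and $r_i,\Delta_i\le2$ for all $i$. The largest $X_i$ in $I_j$ has $r_i,\Delta_i\le\lambda_j$. Hence, with probability bounded away from zero,

$$\min(\widehat D,\widehat D_k)\ge\frac1n\log\frac1{\lambda_j}+\log\frac\eta2=2^{j^2-j}-2^{(j-1)^2}-(3j+1)\log2\longrightarrow\infty.$$

Since $D(P\|Q)=0$, this disproves Theorems 1 and 2 of [10]. The nearest-neighbour formula as printed there tends to $-\infty$ on the same events.

### B. Necessity of condition (3)

**Theorem 3.** *Suppose that $\int\log\ell\,dP<\infty$ and $D(P\|W)=\infty$. For every absolutely continuous $Q$ and every $k$, there is a sequence $m(n)\to\infty$ along which $\widehat D_k\to\infty$ almost surely.*

*Proof:* First hold $m\ge k$ fixed and write

$$\widehat D_k=\frac1n\sum_{i=1}^n\log\big(m|C_i'|w(X_i)\big)-\frac1n\sum_{i=1}^n\log\big((n-1)P(C_i)\big)+\frac1n\sum_{i=1}^n\log\frac{P(C_i)}{w(X_i)|C_i|}.$$

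In the first average, the triangle inequality gives, for a constant $c>0$,

$$|C_i'|w(X_i)\ge c\,\ell(X_i)^{-2}\min_{j\le m}\left(1+\frac{1+\|Y_j\|}{\|X_i-Y_j\|}\right)^{-d}.$$

By Fubini's theorem, $\int\log^+(1/\|x-y\|)\,dP(x)$ is finite for Lebesgue-almost every $y$, and hence almost surely at each $Y_j$. By the strong law, applied conditionally on $\mathcal Y_m$, the first average stays bounded below. The second converges by Lemma 1 with $Q=P$.

For the third average, let

$$h_t(x)=\inf_{B\in\mathcal B_t(x)}\log\frac{P(B)}{w(x)|B|},\qquad g_\delta=\min(h_\delta,1/\delta).$$

The negative part $h_t^-$ is $P$-integrable, by (6) and the lower bound in (7) with $Q=P$. This step does not use (3). With $t$ chosen as after (13), the $i$-th term is at least

$$g_\delta(X_i)-\big(1/\delta+h_t^-(X_i)\big)\mathbf 1\{\operatorname{diam}C_i>\delta\}.$$

By the strong law and Lemma 2, the lower limit of the third average is at least $\int g_\delta\,dP$. As $\delta\downarrow0$, Lebesgue's theorem gives $g_\delta\uparrow\log(p/w)$, so this integral increases to $D(P\|W)=\infty$.

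Thus $\widehat D_k\to\infty$ almost surely for each fixed $m$. Choose $n_k<n_{k+1}<\cdots$ so that, with $m=j$, the probability that $\widehat D_k\le j$ for some $n\ge n_j$ is at most $2^{-j}$. Set $m(n)=j$ for $n_j\le n<n_{j+1}$ and apply Borel-Cantelli. ∎

### C. Long gaps in the cdf estimator

Neither additional hypothesis of Theorem 1 can simply be dropped. For the moment condition, take $m=n$ and the densities $p(x)=2/(x\log^3x)$ and $q(x)=e/x^2$ on $[e,\infty)$. The functions $\log x$, $\log p$ and $\log q$ are $P$-integrable, so both (9) and Theorem 2 apply.

Here $\mathbb P(X_1>x)=\log^{-2}x$ and $\mathbb P(Y_1>x)=e/x$. So, with probability tending to one, $\max\mathcal Y_n\le n^2$, $\max\mathcal X_n\ge\exp(n^{1/3})$, and at least $n/(8\log^2n)$ of the $X_i$ exceed $n^2$. For large $n$, each of those points has $\Delta_i'\ge\exp(n^{1/3})$. Since $\Delta_i\le X_i$ for all $i$,

$$R_n\ge\frac{n^{1/3}}{8\log^2n}-\frac1n\sum_{i=1}^n\log X_i.$$

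Hence $\widehat D\to\infty$ in probability, although $\widehat D_k$ is consistent.

For the growth condition, let $P=Q$ be Gaussian and hold $m$ fixed. The $\Delta_i'$ stay bounded away from zero, and a positive fraction of them exceed $\max\mathcal X_n-\max\mathcal Y_m$, which tends to infinity. Meanwhile $\frac1n\sum_i\log(n\Delta_i)$ converges, by the proof of Theorem 1. So $\widehat D\to\infty$ almost surely, and the last step in the proof of Theorem 3 preserves this along some $m(n)\to\infty$.

## VI. Conclusions and Further Work

Finite divergence alone does not make the estimators of [10] consistent. With the hypotheses corrected, both convergence theorems follow from the identity (4) and three short lemmas, and the offset 1 of the cdf estimator appears as $\psi(2)-\psi(1)$. When $\log\log(e+\|x\|)$ is $P$-integrable, Theorems 2 and 3 identify exactly the pairs of finite divergence for which $\widehat D_k$ is strongly consistent along every sequence $m(n)\to\infty$. We have not found the exact condition for heavier tails or for the single sequence $m=n$. Nor do we claim that our sufficient conditions for $R_n\to0$ are the weakest possible.

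## References

[1] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, Cham, 2015.

[2] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback-Leibler divergence. arXiv:1907.00196, 2019.

[3] L. Devroye and L. Györfi. On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952, 2021.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[5] L. He and E. Song. Nonparametric Kullback-Liebler divergence estimation using m-spacing. In *Proc. Winter Simulation Conference*, 2021.

[6] L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems Inform. Transmission*, 23(2):95–101, 1987.

[7] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36:2153–2182, 2008. With a correction, arXiv:0810.5302.

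[8] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[9] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[10] F. Pérez-Cruz. Kullback-Leibler divergence estimation of continuous distributions. In *IEEE Int. Symp. Information Theory*, 2008.

[11] B. Póczos, L. Xiong, and J. Schneider. Nonparametric divergence estimation with applications to machine learning on distributions. arXiv:1202.3758, 2012.

[12] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[13] Q. Wang, S. Kulkarni, and S. Verdú. Divergence estimation of continuous distributions based on data-dependent partitions. *IEEE Trans. Information Theory*, 51(9):3064–3074, 2005.

[14] Q. Wang, S. Kulkarni, and S. Verdú. A nearest-neighbor approach to estimating divergence between continuous random vectors. In *IEEE Int. Symp. Information Theory*, 2006.

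[15] P. Zhao and L. Lai. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599, 2020.
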